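# Degenerate Convection-Diffusion Equation: An Exactly Universal Framework for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Bao and Shi regard a neural network as an operator acting on base models, and derive from six assumptions that it is generated by a convection-diffusion equation. We ask which operators arise in this way. On the torus, fix any constant diffusion matrix that is singular but not zero, such as noise on a single coordinate. We prove that every Markov operator with a smooth positive kernel is then exactly the solution operator for some smooth velocity field. No extra dimension is used, and the kernel need not be analytic or satisfy any spectral condition. It may even have rank one. For every other constant diffusion matrix the statement is false.

## 1 Introduction

A deep residual network (ResNet) is commonly modelled by the flow $\Phi$ of a velocity field. With a classifier $f$ on top, the network computes $f\circ\Phi$, which solves a convection equation. Injecting noise into the layers and averaging adds a diffusion term. Wang, Bao and Shi [1] (see also [2]) adapted the axiomatic method of scale-space theory [3] to this setting. From six assumptions on the operators $\mathcal T_t:f\mapsto u(\cdot,t)$ they obtain

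$$
\partial_tu=v(x,t)\cdot\nabla u+\sum_{i,j}\sigma_{ij}\,\partial_i\partial_ju,\qquad u(\cdot,0)=f. \tag{1}
$$

Equation (1) describes a network layer by layer. What the network can compute, however, is decided by the end-to-end operator $\mathcal T_T$. This raises the converse question: *which operators can be $\mathcal T_T$?*

By the maximum principle, $\mathcal T_T$ is a Markov operator. There are three reasons to expect much stronger restrictions. (1) A Markov kernel depends on $2d$ variables, while $v$ depends on only $d+1$. (2) On a finite state space the question is the classical embedding problem [4], and an embeddable matrix satisfies $0<\det P\le\prod_iP_{ii}$ [5]. (3) Uniformly parabolic equations with smooth coefficients have the backward uniqueness property [6], so their solution operators are injective. The same property is known for some degenerate equations with linear drift [7].

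Earlier positive results prescribe less than the operator $\mathcal T_T$. Deterministic flows approximate general maps and couplings in weak norms [8, 9]. A diffusion can be made to produce one prescribed law from one initial law [10, 11, 12]. The functions represented by uniformly elliptic neural SDEs are described through heat kernel bounds in [13]. Smooth kernels can be represented by random smooth maps [14, 15], but those maps are not required to come from a diffusion.

We show that on the torus none of the expected restrictions survives when the diffusion is degenerate. Already for

$$
\partial_tu=v(x,t)\cdot\nabla u+\partial_1^2u,\qquad d\ge2,
$$

every smooth positive Markov kernel is attained exactly, by one smooth velocity field that serves all base models at once. We also determine all constant diffusion matrices with this property. The anisotropic models, whose analysis was left open in [2], thus differ in kind from the isotropic ones.

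## 2 Theoretical Results

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with Lebesgue measure of total mass one. Fix $T>0$ and a constant symmetric positive semi-definite matrix $\sigma$. Only the velocity $v$ is free. The target is an operator $Kf(x)=\int K(x,y)f(y)\,dy$.

### 2.1 Assumptions on the target

**[Normalization]** $\int K(x,y)\,dy=1$ for all $x$.

This is forced, since (1) preserves constants.

**[Positivity]** $K(x,y)>0$ for all $x,y$.

This is the strict form of the comparison principle.

**[Smoothness]** $K\in C^\infty(\mathbb T^d\times\mathbb T^d)$.

No finite order of differentiability suffices; see Proposition 4. A kernel with these three properties is called *admissible*.

### 2.2 Assumption on the diffusion

**[Partial Noise]** $0<\operatorname{rank}\sigma<d$.

Some direction receives noise, so that the network can forget. Some direction receives none, so that it can remember. The noise may be arbitrarily weak or strong, and its directions may be irrational.

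**Theorem 1.** *The following statements are equivalent.*

*(a) The matrix $\sigma$ satisfies* **[Partial Noise]**.

*(b) For every admissible kernel $K$ there is $v\in C^\infty(\mathbb T^d\times[0,T];\mathbb R^d)$ such that the solution operator of (1) satisfies*
$$
\mathcal T_Tf(x)=\int K(x,y)f(y)\,dy\qquad\text{for all }f\in C(\mathbb T^d),\ x\in\mathbb T^d .
$$

*(c) There is a smooth $v$ such that $\mathcal T_Tf=\int f$ for all $f\in C(\mathbb T^d)$.*

*In (b), $v$ can be chosen to vanish to infinite order at $t=0$ and $t=T$.*

The proof is given in the Supplementary Information.

## 3 Network Construction

The network of Theorem 1 is built from the middle of the time interval outward. It starts from a core $Q_{k_0}$ and grows by the rule

$$
Q_{k+1}=A_k\,F_k\,Q_k\,F_k\,B_k .
$$

At stage $k$, the Fourier matrix of $Q_k$ takes prescribed values up to a frequency $M_k$.

**Core.** There are fast phases $\nu\cdot x$ that the noise hardly changes. The core writes the desired output into such a phase, waits, and reads it back.

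**Filter layers $F_k$.** These use the noise to toss coins, and shift the state by small dyadic amounts according to the outcomes. They almost annihilate the frequencies between $M_k$ and $M_{k+1}$. Since the shifts lie in a lattice, certain much higher frequencies pass through. Isotropic diffusion has no such pass band.

**Correction layers $A_k,B_k$.** The layer $A_k$ writes a faint message into the pass band, and $B_k$ turns it into a displacement. Their interaction cancels the remaining error up to frequency $M_{k+1}$ exactly.

The added velocities tend to zero in every $C^j$ norm, so the limiting velocity is smooth.

## 4 Discussion

### 4.1 Examples under the theorem

**Isotropic models.** Plain ResNets, Gaussian noise injection, randomized smoothing and the continuum split model behind COIN in [1] all have diffusion matrix $a(t)I$ with $a\ge0$. By Section A.1, their solution operators are injective on smooth functions, so they realize no kernel of finite rank. Injecting constant noise into a nonempty proper subset of the coordinates realizes every admissible kernel.

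**Classifiers.** A plain ResNet can only rearrange the values of its base model. Partial noise fills their convex hull.

**Corollary 2.** *Assume* **[Partial Noise]**. *Let $f:\mathbb T^d\to\mathbb R^p$ be smooth, and let $\mathcal C$ be the convex hull of its range. Every $\mathcal T_Tf$ takes values in $\mathcal C$. Conversely, every smooth $g$ with values in the relative interior of $\mathcal C$ equals $\mathcal T_Tf$ for some smooth $v$.*

*Proof.* The first claim holds because $\mathcal T_T$ is Markov. For the second, pass to the affine hull, so that $\mathcal C$ has interior. The function $\Psi(\lambda)=\log\int e^{\lambda\cdot f}$ has positive definite Hessian, and $\Psi(\lambda)-\lambda\cdot g(x)$ is coercive. Hence $\nabla\Psi(\lambda(x))=g(x)$ has a unique solution, which is smooth in $x$. Apply Theorem 1 to $K(x,y)=e^{\lambda(x)\cdot f(y)-\Psi(\lambda(x))}$. ∎

**Generative models.** Equation (1) is the backward equation of an SDE. Velocities that are flat at both ends can be concatenated, which gives the following.

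**Corollary 3.** *Let $d\ge2$ and let $W$ be a scalar Brownian motion. Every Markov chain on $\mathbb T^d$ with admissible transition kernels has the law of $(X_0,X_1,X_2,\dots)$, where*
$$dX_t=v(X_t,t)\,dt+\mathbf e_1\,dW_t$$
*and $v$ is smooth. In particular, for any smooth positive density, one smooth drift produces an exact sample at time one from every starting point.*

### 4.2 More explanation on assumptions

**[Positivity]** cannot be dropped. If $\sigma_{11}>0$, Girsanov's theorem shows that the first coordinate of the diffusion charges every interval. A kernel that vanishes for $y_1$ in an interval is therefore never attained.

**[Smoothness]** cannot be replaced by finite differentiability.

**Proposition 4.** *For every $\sigma$ and every integer $s\ge0$, the kernels attained by smooth velocities form a meagre subset of the positive normalized kernels of class $C^s$.*

**The assumptions of [1].** Extend our velocities periodically to $\mathbb R^d$. The transition operators of the associated SDE then satisfy all six assumptions. Comparison, linearity and the Markov property are immediate. Locality and the first temporal estimate follow from Itô's formula. The spatial estimate and the second temporal estimate follow from Gronwall's inequality for two solutions driven by the same noise. So for $d\ge2$ these assumptions exclude no admissible end-to-end operator on periodic base models.

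### 4.3 Extra comments

Several ideas in the proof have precedents. Alternating exact control of low modes with dissipation is the method of Lebeau and Robbiano [16]. Moving a solution to ever higher frequencies underlies the counterexamples of Pliś [17] and Miller [18]. The closest construction is that of Rowan [19], who steers one solution of an advection-diffusion equation exactly from mode to mode. Cancelling a slow error by a product of fast oscillations goes back to Nash [20]. The core is related to the approximation of couplings by diffeomorphisms in [8]. What allows us to prescribe the whole operator is the combination of the lattice filter (Lemma 7) with the correction lemma (Lemma 8).

The theorem concerns representation by smooth velocity fields on the torus. It gives no training algorithm or parameter count, and it does not cover non-periodic kernels on $\mathbb R^d$.

## 5 Materials and Methods

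### 5.1 Blocks

Rescale time so that $T=1$. Let $\beta_t$ be a Brownian motion with covariance $2t\sigma$, and put $H_tf(x)=\mathbb Ef(x+\beta_t)$.

A *block* of duration $t$ is a smooth velocity $v$ on $\mathbb T^d\times[0,t]$ that vanishes near both ends. We identify it with the operator
$$
Pf(x)=\mathbb Ef(X_t),\qquad dX_s=v(X_s,s)\,ds+d\beta_s,\quad X_0=x .
$$
This is the solution operator of (1) for the time-reversed velocity. Running $P$ and then $P'$ gives the block $PP'$.

We use $\|f\|_{C^j}=\sum_{|\alpha|\le j}\|\partial^\alpha f\|_\infty$, and write $\|P\|_4$ for the operator norm on $C^4$. The maximum principle for the differentiated equation gives
$$
\|P\|_4\le\exp\Big(C\int\|v(\cdot,s)\|_{C^4}\,ds\Big). \tag{2}
$$
The notation $\|v\|_{C^j}$ includes time derivatives. We write $P\succeq P'$ if $Pf\ge P'f$ for all $f\ge0$.

Fix a smooth nondecreasing function $s_1$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Put $s_\tau(t)=s_1(t/\tau)$.

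The constants $c,C>0$, including those in exponents, and the meaning of "large" depend only on $d,\sigma,K$ unless stated otherwise. Constants $C_j$ may also depend on $j$.

### 5.2 Fourier entries

For $\xi\in\mathbb Z^d$, let $|\xi|$ be the maximum norm and $e_\xi(x)=e^{i\xi\cdot x}$. Other vectors carry the Euclidean norm, and $\mathbf e_j$ are the coordinate vectors. Put
$$\widehat P(\xi,\eta)=\int e_{-\xi}\,Pe_\eta\,dx .$$
For a Markov operator these entries have modulus at most one. We write $P\equiv_MP'$ if the entries agree for $|\xi|,|\eta|\le M$.

Let $\psi_1,\dots,\psi_I$ be the real orthonormal basis of sines and cosines with frequencies $0<|\eta|\le M$. Let $\mathcal E$ be the space of functions
$$\phi(x,y)=\sum_i\phi_i(x)\psi_i(y),$$
where the $\phi_i$ are real trigonometric polynomials with frequencies $|\xi|\le M$. Give $\mathcal E$ the $L^2$ norm, and set $\langle P,\phi\rangle=\sum_i\int\phi_i\,P\psi_i\,dx$. Two Markov operators satisfy $P\equiv_MP'$ exactly when these pairings agree on $\mathcal E$.

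By Brouwer's theorem, a continuous vector field on a closed ball that points outward on the boundary has a zero. We use this in the following form.

**Matching principle.** *Let $K'$ and $Q_\phi$, for $\phi\in\mathcal E$ with $\|\phi\|\le\rho$, be Markov operators, with the entries of $Q_\phi$ continuous in $\phi$. If $\langle Q_\phi-K',\phi\rangle>0$ whenever $\|\phi\|=\rho$, then $Q_\phi\equiv_MK'$ for some $\phi$.*

## 6 Conclusion

On the torus, the convection-diffusion model with constant diffusion represents every smooth positive Markov kernel exactly, if and only if the diffusion acts in some directions but not in all. Only the convection has to depend on the target. It remains open whether a similar theorem holds on other manifolds, and which smooth kernels with zeros can be attained.

# Supplementary Information

## A Proof of Theorem 1

Statement (c) is the case $K=1$ of (b). Section A.1 shows that (c) implies (a). The remaining sections show that (a) implies (b).

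### A.1 Necessity of partial noise

We recall the Dirichlet quotient argument, as in [21]. Suppose that the diffusion matrix is $a(t)\sigma_0$, with $a\ge0$ bounded and $\sigma_0$ positive definite. This covers both ways in which (a) can fail.

For a smooth solution put $Y=\int u^2$, $E=\int\nabla u\cdot\sigma_0\nabla u$ and $Z=\int(\operatorname{div}\sigma_0\nabla u)^2$. Integration by parts gives
$$
Y'=-2aE+O(Y),\qquad E'=-2aZ+O(E),\qquad E^2\le YZ,
$$
with constants depending on $v$ and $\sigma_0$. While $Y>0$, it follows that $(E/Y)'\le CE/Y$. So $E/Y$ stays bounded, and $(\log Y)'$ is bounded below. A nonzero solution therefore never becomes zero. Taking $f=\cos x_1$ contradicts (c).

### A.2 Protected phases and stripes

From now on assume (a). Reorder the coordinates so that $\sigma_{11}>0$. The noise takes values in $V=\operatorname{range}\sigma$, a proper subspace on which the first coordinate is not identically zero.

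**Lemma 5.** *For every integer $L\ge2$ there are $\nu\in L\mathbb Z^d$ and an index $j_*$ such that $L\le\nu_{j_*}=|\nu|\le L^C$ and $|\nu\cdot z|\le|z|/L$ for all $z\in V$.*

*Proof.* The orthogonal projections of $\{1,\dots,n\}^d$ onto $V$ are covered by $(CnL^2)^{d-1}$ sets of diameter $L^{-2}$. For $n$ a suitable power of $L$, this is fewer than $n^d$, so two points project into the same set. Multiply their difference by $\pm L$. ∎

Let $J_N$ be the average over translations by $\{0\}\times(2\pi\mathbb Z/N)^{d-1}$, and put
$$
U_Rf(x)=\int_{z\in V,\ |z|\le R}f(x+z)\,dz .
$$
These operators and $H_t$ are convolutions, so they commute. Fix $R_*$ so large that the image of Lebesgue measure on $\{z\in V:|z|\le R_*\}$ under $z\mapsto z_1\bmod2\pi$ dominates $c\,dz_1$.

A block is *$(N,\epsilon)$-striped*, where $0<\epsilon\le1/2$, if its duration is at most $(\epsilon/N)^2$ and its velocity vanishes where $\operatorname{dist}(Nx_1,2\pi\mathbb Z)\le2\epsilon$. Let $\chi_\epsilon$ be a smooth $2\pi$-periodic function of $Nx_1$, with values in $[0,1]$, that is $0$ on this set and $1$ where the distance exceeds $3\epsilon$. We take $\|\chi_\epsilon\|_{C^j}\le C_j(N/\epsilon)^j$.

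**Lemma 6.** *If $A$ is $(N,\epsilon)$-striped and $N^{-2}\le t\le1$, then*
$$H_tAU_R\succeq c\epsilon\,U_{R-C\sqrt t},\qquad U_RAH_t\succeq c\epsilon\,U_{R-C\sqrt t}.$$

*Proof.* Let $\tau$ be the duration of $A$ and let $S=\{\operatorname{dist}(Nx_1,2\pi\mathbb Z)\le\epsilon\}$. The event $\sup_{s\le\tau}|\beta_s|\le\sqrt\tau$ has a fixed positive probability. On this event, a path started in $S$ feels no drift. Hence $A\succeq1_SG$, where $G$ is convolution with a measure of mass $c$ on $\{z\in V:|z|\le\sqrt t\}$.

Take $\rho=C\sqrt t$ with $C$ large. Since $N\rho\ge C$, the set $S$ fills a fraction at least $c\epsilon$ of every ball of radius $\rho$ in every affine space $x+V$. Also $H_t\succeq c\rho^{-\dim V}U_\rho$. Therefore both $H_t1_SU_R$ and $U_R1_SH_t$ dominate $c\epsilon U_{R-\rho}$. Finally, $G$ commutes with $H_t$ and $U_R$, and $GU_R\succeq cU_{R-\sqrt t}$. ∎

### A.3 Filter layers

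**Lemma 7.** *Let $n$ be a large integer, and let $1\le N_0<N\le2^{\sqrt n}$ be powers of two. There is a block $F$ of duration $1/n$, with divergence-free velocity $v$, that has the following properties. Here $m(\xi)=\widehat F(\xi,\xi)$.*

1. *$\|v\|_{C^j}\le C_jN_0^{-1}n^{C(j+1)}$ for all $j$, and $\|F\|_4\le n^C$.*
2. *For every block $Q$, $\ \widehat{FQF}(\xi,\eta)=m(\xi)\widehat Q(\xi,\eta)m(\eta)+O(e^{-n})$.*
3. *$|m(\xi)-1|\le C(|\xi|^2/n+|\xi|n^2/N_0)$ for all $\xi$, and $|m(\xi)|\le e^{-cn}$ for $nN_0\le|\xi|\le N/4$.*
4. *$F\succeq H_tGJ$ for some $t\in[\frac1{2n},\frac1n]$. Here $G$ is convolution with a measure of mass at least $1-C/n$ on $\{z\in V:|z|\le2/n\}$, and $J$ is a Markov convolution with $JJ_{N'}=J_N$ for every power of two $N'\in[N_0,N]$.*

*Proof.* Let $g:\mathbb T\to[0,1]$ be smooth, equal to $0$ on $[n^{-3},\pi-n^{-3}]$ and to $1$ on $[\pi+n^{-3},2\pi-n^{-3}]$, with $\|g\|_{C^j}\le C_jn^{3j}$. A *toss* with step $z$ consists of three parts:

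- zero velocity for time $n^{-8}$;
- the velocity $\dot s_\tau(t)\,g(n^5x_1)\,z$ for time $\tau=n^{-18}$;
- zero velocity for time $n^{-8}$.

Perform $n$ tosses for each step $z=2\pi2^{-l}\mathbf e_j$ with $2\le j\le d$ and $N_0<2^l\le N$. There are at most $n^2$ tosses. If $F'$ denotes their concatenation, set $F=H_{t/2}F'H_{t/2}$, with $t$ chosen to make the duration $1/n$.

*Property 1.* The velocity depends only on $x_1$ and time, and has no first component. Hence
$$X_{1/n}=x+\beta_{1/n}+\int v(x+\beta_s,s)\,ds .$$
Both bounds follow by differentiation. The integral has size at most $\pi n^2/N_0$, which also gives the first estimate in property 3.

*Property 2.* The operator $F$ commutes with all translations in $x_2,\dots,x_d$ and with translation by $2\pi n^{-5}\mathbf e_1$. So $\widehat F(\xi,\eta)=0$ unless $\xi-\eta\in n^5\mathbb Z\mathbf e_1$. In that case the two heat factors give
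$$
|\widehat F(\xi,\eta)|\le e^{-(\xi\cdot\sigma\xi+\eta\cdot\sigma\eta)/4n}\le e^{-\sigma_{11}|\xi-\eta|^2/8n}. \tag{3}
$$
The off-diagonal entries in any row or column therefore have absolute sum at most $e^{-n}$. Property 2 follows.

*Property 4.* For each toss, let $\beta',\beta''$ be the noise increments during its first and third parts. Let $\mathcal G$ be generated by all the sums $\beta'+\beta''$, the noise increments within all the second parts, and the increments during the two factors $H_{t/2}$. Then $\beta_{1/n}$ is $\mathcal G$-measurable. The differences $\beta'-\beta''$ are independent of each other and of $\mathcal G$.

At the start of the second part of a toss, $n^5$ times the first coordinate of $X$ equals a $\mathcal G$-measurable variable plus $n^5(\beta'-\beta'')_1/2$. The latter is Gaussian with variance $\sigma_{11}n^2$, so modulo $2\pi$ its density is $1+O(e^{-cn^2})$. The toss contributes a displacement $Zz$ with $Z\in[0,1]$, and the variables $Z$ are conditionally independent given $\mathcal G$.

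Let $\Omega\in\mathcal G$ be the event that every $|\beta'+\beta''|$ is at most $n^{-3}$, and that the noise moves by at most $n^{-8}$ during every second part. Then $\mathbb P(\Omega^c)\le e^{-n}$. On $\Omega$,
$$
\mathbb P(Z=0\mid\mathcal G)\ge\tfrac12-Cn^{-3},\qquad\mathbb P(Z=1\mid\mathcal G)\ge\tfrac12-Cn^{-3}. \tag{4}
$$
Let $J$ be the convolution obtained by replacing all the $Z$ by fair coins. Let $G$ be given by the law of the total noise during $F'$, restricted to $\Omega$ and multiplied by $(1-2Cn^{-3})^{n^2}$. Then (4) gives $F\succeq H_tGJ$. The identity $JJ_{N'}=J_N$ follows from binary expansion.

*Property 3.* Let $nN_0\le|\xi|\le N/4$. Suppose first that $|\xi_j|\ge N_0$ for some $j\ge2$. Choose $2^l\in[\frac32|\xi_j|,3|\xi_j|]$. Then $N_0<2^l\le N$ and $|\cos(\pi\xi_j/2^l)|\le1/2$. By (4), each of the $n$ tosses with this step has $|\mathbb E[e^{iZ\xi\cdot z}\mid\mathcal G]|\le2/3$ on $\Omega$. Thus $|m(\xi)|\le(2/3)^n+e^{-n}$.

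Otherwise $|\xi_1|\ge nN_0>n|\xi_j|$ for all $j\ge2$. Then $\xi\cdot\sigma\xi\ge\sigma_{11}n^2/2$, and the first inequality in (3) applies. ∎

### A.4 Correction layers

**Lemma 8.** *There is $C_0$ such that the following holds for every large integer $\Lambda$, with $\tau=\Lambda^{-C_0}$. Let $N=4M\le\Lambda$ and $0<\delta\le\tau$. Let $P$ be a block with*
$$
\|P\|_4\le\Lambda,\qquad P\succeq\Lambda^{-1}U_{R_*}J_N .
$$
*Let $K'$ be a Markov operator whose entries with $|\xi|,|\eta|\le M$ are within $\delta^2$ of those of $H_\tau PH_\tau$. Then there are $(N,\frac12)$-striped blocks $A,B$ of duration $\tau$ with $APB\equiv_MK'$. Their velocities have $C^j$ norms at most $C_j\delta\Lambda^{C(j+1)}$.*

*Proof.* **Step 1: a weak pulse.** For a vector field $p$ with $\|p\|_{C^9}\le\rho\le1$, let $A_p$ be the block with velocity
$$\dot s_\tau\,\big(p-s_\tau\,(p\cdot\nabla)p\big).$$
Define
$$
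A'_p=\int_0^\tau\dot s_\tau(t)\,H_t(p\cdot\nabla)H_{\tau-t}\,dt,\qquad A''_p=\tfrac12\sum_{i,l}p_ip_l\,\partial_i\partial_l .
$$
As operators from $C^{j+4}$ to $C^j$, for $j=0$ and $j=4$,
$$
A_p=H_\tau+A_p'+A_p''+O(\tau\rho^2+\rho^3),\qquad A'_p=p\cdot\nabla+O(\tau\rho),\qquad H_\tau=\mathrm{Id}+O(\tau). \tag{5}
$$
To see this, iterate Duhamel's formula three times. Since $\int\dot s_\tau=1$, the remainder and the terms of degree at least three in $p$ are $O(\rho^3)$, by (2). The linear term is $A_p'$. In the quadratic terms, replace each $H_t$ by the identity, using $\|H_tf-f\|_{C^j}\le Ct\|f\|_{C^{j+2}}$. What remains is
$$\tfrac12(p\cdot\nabla)^2-\tfrac12((p\cdot\nabla)p)\cdot\nabla=A_p''.$$

**Step 2: the two pulses.** We will fix an integer $D$, a multiple $L\ge R_*D$ of $N$, and then $\tau$, in this order. Take $\nu,j_*$ from Lemma 5 and put $\chi=\chi_{1/2}$.

Let $h_1,\dots,h_I$ be real trigonometric polynomials on $\mathbb T$ of mean zero and degree less than $D$. Let $\tilde h_i$ be their mean-zero primitives. For $\phi\in\mathcal E$ with $\|\phi\|\le1$, set
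$$
w_\phi=-\delta\chi\sum_i\phi_i(x)\,\tilde h_i(\nu\cdot x)\,\mathbf e_{j_*},\qquad b=\delta\chi\sum_ih_i(\nu\cdot x)\,\nabla\psi_i(x).
$$
We will take $A=A_{w_\phi}$ and $B=A_b$. We require
$$
\langle A'_{w_\phi}PH_\tau,\phi'\rangle=0,\qquad\langle H_\tau PA'_b,\phi'\rangle=0\qquad\text{for all }\phi,\phi'\in\mathcal E. \tag{6}
$$
These are at most $(\dim\mathcal E)^2+\dim\mathcal E$ homogeneous linear conditions on $(h_i)$.

Let $\mu(dx,dy)=dx\,P(x,dy)$, and define
$$
\mathcal B(\phi)=\sum_{i,l}\iint h_i(\nu\cdot x)\,h_l(\nu\cdot y)\,\chi(x)\chi(y)\,\phi_i(x)\,\nabla\psi_l(y)\cdot\nabla_y\phi(x,y)\,d\mu .
$$

**Step 3: choice of the $h_i$.** We claim that, for $D$ a fixed power of $\Lambda$, the $h_i$ can be chosen so that (6) holds, their coefficients are at most $C\sqrt I$, and
$$
\mathcal B(\phi)\ge c/\Lambda\qquad\text{for }\|\phi\|=1. \tag{7}
$$
No constant in this step depends on $D$, $L$ or $\tau$. Write
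$$
h_i(\theta)=\sum_{s=1}^{D-1}a_s\,(\zeta_{is}\cos s\theta+\zeta'_{is}\sin s\theta),\qquad a_s^2=\frac2D\Big(1-\frac sD\Big),
$$
and collect all the $\zeta_{is},\zeta'_{is}$ in one vector $\zeta$. Fejér's identity reads
$$
\sum_sa_s^2\cos s\theta=\Phi(\theta)-\frac1D,\qquad\Phi(\theta)=\Big(\frac{\sin(D\theta/2)}{D\sin(\theta/2)}\Big)^2 .
$$

For $\omega(x,y)=\chi(x)\chi(y)e_\xi(x)e_\eta(y)$, the integral $\iint h_i(\nu\cdot x)h_l(\nu\cdot y)\,\omega\,d\mu$ is a quadratic form $\zeta^{\mathsf T}S\zeta$ with
$$
\operatorname{tr}S=1_{i=l}\iint\big(\Phi(\nu\cdot(x-y))-1/D\big)\,\omega\,d\mu .
$$
Its Hilbert–Schmidt norm satisfies $\|S\|_{HS}^2\le C/D$. Indeed, fix one of the fewer than $2D$ modes in $y$. Integrating it against $\omega P(x,dy)$ gives a function of $x$ bounded by one. Apply Bessel's inequality in $x$, and use $a_s^2\le2/D$.

Now let $\zeta$ be a standard Gaussian vector in the subspace defined by (6), whose codimension $q$ is at most $\Lambda^C$. The mean of $\zeta^{\mathsf T}S\zeta$ differs from $\operatorname{tr}S$ by at most $\sqrt q\,\|S\|_{HS}$, and its variance is at most $2\|S\|_{HS}^2$. There are at most $\Lambda^C$ choices of $i,l$ and $|\xi|,|\eta|\le2M$. By Markov's inequality, some $\zeta$ in the subspace satisfies $|\zeta|^2\le6DI$ and
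$$|\zeta^{\mathsf T}S\zeta-\operatorname{tr}S|\le\Lambda^CD^{-1/2}$$
for all these choices.

Expand $\phi_i\nabla\psi_l\cdot\nabla_y\phi$ in Fourier modes and use $\sum_i\phi_i\nabla\psi_i=\nabla_y\phi$. For $\|\phi\|=1$ this gives
$$
\mathcal B(\phi)=\iint\Phi(\nu\cdot(x-y))\,\chi(x)\chi(y)\,|\nabla_y\phi|^2\,d\mu+O(\Lambda^CD^{-1/2}).
$$
The integrand is nonnegative, so for a lower bound we may replace $P$ by $\Lambda^{-1}U_{R_*}J_N$. Under this kernel, $\nu\cdot(x-y)$ lies within $R_*/L\le1/D$ of $2\pi\mathbb Z$. There $\Phi\ge1/2$.

The function $|\nabla_y\phi|^2$ has frequencies at most $2M<N$, so $J_N$ integrates it exactly over $y_2,\dots,y_d$. By the choice of $R_*$, the integral is therefore at least
$$
\frac c\Lambda\iint\chi(x)\chi(y)|\nabla_y\phi|^2\,dx\,dy=\frac c\Lambda\Big(\int\chi\Big)^2\|\nabla_y\phi\|^2\ge\frac c{4\Lambda}.
$$
The equality holds because the frequencies of $\chi$ are multiples of $N$. Taking $D$ to be a large fixed power of $\Lambda$ proves (7).

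**Step 4: matching.** With $D$ fixed, $\|w_\phi\|_\infty+\|b\|_\infty\le\delta\Lambda^C$, with $C$ independent of $L$ and $\tau$. Hence there is an integer $C_1$, also independent of $L$ and $\tau$, such that for $\|\phi\|=1$,
$$
|\langle H_\tau PH_\tau-K',\phi\rangle|+|\langle A''_{w_\phi}P+PA''_b,\phi\rangle|\le\delta^2\Lambda^{C_1},
$$
$$
\langle(w_\phi\cdot\nabla)P(b\cdot\nabla),\phi\rangle=-\sum_i\int\operatorname{div}(\phi_iw_\phi)\,P(b\cdot\nabla\psi_i)\,dx\ge\delta^2\big(|\nu|\,\mathcal B(\phi)-\Lambda^{C_1}\big).
$$
In the second line, the main term arises when the derivative falls on $\tilde h_i(\nu\cdot x)$.

Fix $L=ND\Lambda^{C_1+2}$. Then $|\nu|\le\Lambda^C$, so $w_\phi$ and $b$ have $C^j$ norms at most $C_j\delta\Lambda^{C(j+1)}$, with $C$ independent of $\tau$. Insert (5) on both sides of $P$, and use (6), (7) and $\delta\le\tau$. For $\|\phi\|=1$ we obtain
$$
\langle A_{w_\phi}PA_b-K',\phi\rangle\ge\delta^2\big(cL/\Lambda-2\Lambda^{C_1}-\tau\Lambda^{C_2}\big),
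$$
where $C_2$ is independent of $\tau$.

Choose $C_0\ge\max(C_2,3)$, large enough also to ensure $\rho\le1$ in Step 1. The right side is then positive, and the matching principle gives the required $\phi$. The factor $\chi$ makes both blocks striped. Each time derivative costs a factor $\tau^{-1}=\Lambda^{C_0}$, which gives the stated bounds. ∎

### A.5 The core

**Lemma 9.** *Fix $\kappa\in(0,1)$ and allow constants to depend on it. Let $M$ be a large power of two, $N=4M$, and $T_0\in[\frac12,1]$. Let $K'$ be a Markov kernel with frequencies at most $M$ and $\kappa\le K'\le1/\kappa$. Then there is a block $Q$ of duration $T_0$ with*
$$
Q\equiv_MK',\qquad\|Q\|_4\le M^C,\qquad H_tQH_t\succeq M^{-C}U_{R_*+1}J_N\quad(N^{-2}\le t\le1).
$$

*Proof.* Let $\epsilon=M^{-C_1}$, where the integer $C_1$ will be chosen large. In bounds of the form $M^C\epsilon$, the exponent $C$ does not depend on $C_1$.

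Take $\nu,j_*$ from Lemma 5 with $L=N\epsilon^{-5}$. Put $\theta=\nu\cdot x$, $\chi=\chi_{\epsilon^3}$ and $q=(1,N,\dots,N^{d-1})$. The map $\eta\mapsto q\cdot\eta$ is injective on $|\eta|\le M$.

**Step 1: reading the phase.** Define a smooth periodic function $\gamma_\epsilon$ by
$$
\alpha+\gamma_\epsilon(\alpha)=2\arctan\big(\tfrac{\epsilon^2}4\tan\tfrac\alpha2\big),\qquad|\alpha|<\pi .
$$
Then $|\gamma_\epsilon|\le\pi$ and $\epsilon^2/4\le1+\gamma_\epsilon'\le4/\epsilon^2$. Moreover, $|\alpha+\gamma_\epsilon(\alpha)|\le\epsilon$ for $|\alpha|\le\pi-\epsilon$.

The vector $z_*=\sigma\mathbf e_1/\sigma_{11}$ lies in $V$ and has first coordinate one. Set
$$
\Psi_1(x)=x+\gamma_\epsilon(x_1-\theta)\,z_*,\qquad\Psi_2(x)=x+\chi(x)\sum_{j\ge2}\gamma_{\epsilon^3}(x_j-q_jx_1)\,\mathbf e_j .
$$
Since $|\nu\cdot z_*|\le\epsilon^5$, the map $\Psi_1$ is increasing on each line parallel to $z_*$, with Jacobian in $[\epsilon^2/8,5/\epsilon^2]$. The map $\Psi_2$ is triangular, with positive diagonal derivatives. Both are diffeomorphisms, as are their linear interpolations with the identity.

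Outside a set of measure $C\epsilon$, the first coordinate of $\Psi_1(x)$ is within $\epsilon$ of $\theta$. Outside a set of measure $C\epsilon^3$, the point $\Psi_2(y)$ is within $C\epsilon^3$ of $qy_1$. The preimage of the latter set under $\Psi_1$ has measure at most $C\epsilon$. With $g_\eta=e^{i(q\cdot\eta)\theta}$, it follows that
$$
\|e_\eta\circ\Psi_2\circ\Psi_1-g_\eta\|_{L^1}\le M^C\epsilon\qquad(|\eta|\le M). \tag{8}
$$

**Step 2: waiting.** Let $F$ be the filter with parameters $n=1/\epsilon$, $N_0=1$ and $N$. Then $J=J_N$ in Lemma 7(4). We have $J_Ng_\eta=g_\eta$, and a translation by $z\in V$ changes $g_\eta$ by at most $M^C|z|/L$. So for $t_0\le1$,
$$
\|H_{t_0}Fg_\eta-g_\eta\|_\infty\le M^C\epsilon. \tag{9}
$$
Also, $H_{t_0}F$ is a contraction on $L^1$, because its velocity is divergence-free.

**Step 3: writing the phase.** Let $\phi\in\mathcal E$ with $\|\phi\|\le M^{-2d}$. Then $\|\phi\|_\infty\le\kappa/2$. Write
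$$K_\phi=K'+\phi=\sum_\eta k_\eta(x)e_\eta(y),$$
where $k_0=1$, and define the real function
$$
w(x)=\chi(x)\sum_{0<|\eta|\le M}\frac{k_\eta(x)\,g_\eta(x)}{i\,(q\cdot\eta)\,|\nu|}.
$$
Then $|w|\le M^C\epsilon$ and
$$\partial_{j_*}w=\chi\,\big(K_\phi(x,q\theta)-1\big)+O(M^C\epsilon).$$
For $0\le s\le1$, the map $\mathrm{id}+sw\mathbf e_{j_*}$ is therefore a diffeomorphism with Jacobian in $[\kappa/4,3/\kappa]$.

Let $\Theta=(\mathrm{id}+w\mathbf e_{j_*})^{-1}$. For $|\xi|,|\eta|\le M$, a change of variables gives
$$
\int e_{-\xi}\,(g_\eta\circ\Theta)\,dx=\int e_{-\xi}\,g_\eta\,K_\phi(x,q\theta)\,dx+O(M^C\epsilon)=\widehat{K_\phi}(\xi,\eta)+O(M^C\epsilon). \tag{10}
$$
In the last integral only the term $k_{-\eta}$ contributes, since $|\nu|>2M$.

**Step 4: realization by blocks.** We have joined each of $\Theta,\Psi_1,\Psi_2$ to the identity by a smooth isotopy. Run the generating fields of these isotopies with the clock $s_\tau$. This gives blocks $A,B_1,B_2$ of duration $\tau$.

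After subtracting the noise and rescaling time, each SDE becomes an ODE whose field is a fixed smooth field translated by $\beta$. Its flow has derivative bounds independent of $\tau$ and of the noise. It converges in $C^4$ to the intended map as $\sup|\beta|\to0$. Both statements are uniform in $\phi$.

Put $Q_\phi=AH_{t_0}FB_1B_2$, where $t_0=T_0-\epsilon-3\tau\ge1/4$. By (8), (9), (10) and the Jacobian bound for $\Theta$, for all sufficiently small $\tau$,
$$\widehat{Q_\phi}(\xi,\eta)=\widehat{K_\phi}(\xi,\eta)+O(M^C\epsilon)\qquad(|\xi|,|\eta|\le M).$$
Thus $\langle Q_\phi-K',\phi\rangle\ge\|\phi\|^2-M^C\epsilon\|\phi\|$. For $C_1$ large, this is positive when $\|\phi\|=M^{-2d}$. The matching principle gives $Q=Q_\phi\equiv_MK'$.

With $C_1$ fixed, the derivatives of $\Theta,\Psi_1,\Psi_2$ up to order four are bounded by a power of $M$. Together with Lemma 7(1), this gives $\|Q\|_4\le M^C$ for small $\tau$.

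It remains to prove the lower bound. For small $\tau$, the blocks $A$ and $B_2$ are $(N,\epsilon^3)$-striped. The random flow of $B_1$ maps each affine space $x+V$ diffeomorphically onto itself. With probability at least $1/2$, it moves points by at most $C$ and has Jacobian at most $6/\epsilon^2$ on these spaces. Hence
$$U_RB_1\succeq c\epsilon^2U_{R-C}.$$
Finally, $H_{t_0}F\succeq cU_RJ_N$ for any fixed $R$, with $c$ depending on $R$. Take $R$ large, and apply Lemma 6 to $A$ and to $B_2$. ∎

### A.6 Assembling the network

**Parameters.** Let $\omega(\rho)$ be the sum of $|\widehat K(\xi,\eta)|$ over $\max(|\xi|,|\eta|)>\rho$. By **[Smoothness]**, $\omega$ decays faster than any power. We can therefore choose nondecreasing integers $r_k\to\infty$, with $r_k\le k$ and $r_{k+1}\le r_k+1$, such that
$$
\omega(2^{k/3})\le2^{-kr_k^4}\qquad\text{for large }k. \tag{11}
$$
Set
$$
M_k=2^{kr_k},\quad N_k=4M_k,\quad\Lambda_k=M_k^{r_k},\quad\tau_k=\Lambda_k^{-C_0},\quad\delta_k=\Lambda_k^{-r_k},\quad R_k=R_*+2^{-k/3}.
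$$
Below, $k\ge k_0$ with $k_0$ large.

Let $F_k$ be the filter with $n=2^k$, $N_0=2^{-k}M_k$ and $N=N_{k+1}$, and let $m_k$ be its diagonal. Since $r_k\to\infty$, Lemma 7(1) shows that its velocity tends to zero in every $C^j$.

**Intermediate targets.** The later layers damp the low frequencies slightly, and we compensate in advance. Put
$$
\alpha_k(\xi)=m_k(\xi)\,e^{-\tau_{k+1}\xi\cdot\sigma\xi},\qquad\lambda_k(\xi)=\prod_{l\ge k}\alpha_l(\xi).
$$
By Lemma 7(3), $|\alpha_l(\xi)-1|\le C2^{-l}|\xi|^2$. So $\lambda_k(\xi)=1+O(2^{-k/3})$ for $|\xi|\le2^{k/3}$. Define $K_k$ by
$$
\widehat{K_k}(\xi,\eta)=\frac{\widehat K(\xi,\eta)}{\lambda_k(\xi)\lambda_k(\eta)}\qquad\text{for }|\xi|,|\eta|\le2^{k/3},
$$
with all other entries zero.

These kernels are real and normalized, since $\lambda_k(-\xi)=\overline{\lambda_k(\xi)}$ and $\lambda_k(0)=1$. They converge uniformly to $K$. By **[Positivity]**, there is a fixed $\kappa>0$ with $\kappa\le K_k\le1/\kappa$.

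**Induction.** We construct blocks $Q_k$ such that, for a fixed exponent $C_*$,
$$
Q_k\equiv_{M_k}K_k,\qquad\|Q_k\|_4\le M_k^{C_*},\qquad H_tQ_kH_t\succeq M_k^{-C_*}U_{R_k}J_{N_k}\quad(2^{-k-1}\le t\le2^{-k}). \tag{12}
$$
Lemma 9 provides $Q_{k_0}$, with $C_*$ independent of $k_0$. We give it the duration
$$1-2\sum_{k\ge k_0}(2^{-k}+\tau_{k+1}).$$

Given $Q_k$, let $P=F_kQ_kF_k$. By (2) and Lemma 7(4),
$$
\|P\|_4\le4M_k^{C_*},\qquad P\succeq\tfrac14M_k^{-C_*}\,U_{R_k-4\cdot2^{-k}}\,J_{N_{k+1}} . \tag{13}
$$
By Lemma 7(2), the entries of $H_{\tau_{k+1}}PH_{\tau_{k+1}}$ are
$$\alpha_k(\xi)\,\widehat{Q_k}(\xi,\eta)\,\alpha_k(\eta)+O(e^{-2^k}).$$
Put $\ell=\max(|\xi|,|\eta|)$. There are three ranges.

- If $\ell\le2^{k/3}$, the main term equals $\widehat{K_{k+1}}(\xi,\eta)$.
- If $2^{k/3}<\ell\le M_k$, the main term vanishes.
- If $M_k<\ell\le M_{k+1}$, the main term has modulus at most $e^{-c2^k}$, by Lemma 7(3).

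In the last two ranges, $|\widehat{K_{k+1}}(\xi,\eta)|\le2\omega(2^{k/3})$. By (11), all entries up to frequency $M_{k+1}$ thus differ from those of $K_{k+1}$ by at most
$$
C\,2^{-kr_k^4}\le2^{-2(k+1)r_{k+1}^3}=\delta_{k+1}^2 .
$$

Since $r_{k+1}$ is large, we also have $4M_k^{C_*}\le\Lambda_{k+1}$ and $\delta_{k+1}\le\tau_{k+1}$. Lemma 8 therefore applies with $M_{k+1},\Lambda_{k+1},\delta_{k+1}$. It gives blocks $A_k,B_k$ with
$$Q_{k+1}:=A_kPB_k\equiv_{M_{k+1}}K_{k+1}.$$
Their velocities have $C^j$ norms at most $C_j\Lambda_{k+1}^{C(j+1)-r_{k+1}}$, which tends to zero for each $j$.

By (2) and (13), $\|Q_{k+1}\|_4\le16M_k^{C_*}$. By (13) and two applications of Lemma 6,
$$
H_tQ_{k+1}H_t\succeq cM_k^{-C_*}\,U_{R_k-C2^{-k/2}}\,J_{N_{k+1}}\qquad(2^{-k-2}\le t\le2^{-k-1}).
$$
The ratio $M_{k+1}/M_k\ge2^{r_k}$ is large, and $R_k-C2^{-k/2}\ge R_{k+1}$. This proves (12) for $k+1$.

**The limit.** Place each $Q_k$ symmetrically about time $1/2$. It occupies an interval $[t_k,1-t_k]$ with $t_k\to0$, and its velocity extends that of $Q_{k-1}$. This defines a smooth velocity on $\mathbb T^d\times(0,1)$. All its derivatives tend to zero at both ends, so it extends to a smooth velocity on $\mathbb T^d\times[0,1]$ that is flat at $t=0,1$.

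Let $\mathcal T$ be the transition operator of the resulting SDE from time $0$ to time $1$. The block $Q_k$ is the transition operator of the same SDE from $t_k$ to $1-t_k$. Hence $Q_ke_\eta\to\mathcal Te_\eta$ uniformly, and
$$
\widehat{\mathcal T}(\xi,\eta)=\lim_k\widehat{Q_k}(\xi,\eta)=\lim_k\widehat{K_k}(\xi,\eta)=\widehat K(\xi,\eta)
$$
for all $\xi,\eta$. Trigonometric polynomials are dense in $C(\mathbb T^d)$, so $\mathcal T=K$. Reversing the velocity in time gives (b). ∎

## B Proof of Proposition 4

The argument is a comparison of metric entropies, in the manner of Vitushkin and Kolmogorov. We use the following fact from [22]: a ball of $C^r(\mathbb T^d\times[0,T])$ can be covered by $\exp(C\varepsilon^{-(d+1)/r})$ sets of diameter $\varepsilon$ in the uniform norm.

Take $r=(d+1)(s+2d+2)$. Let $S_L$ be the set of $C^s$ kernels attained by velocities with $\|v\|_{C^r}\le L$. Constants may now depend on $s$ and $L$. It suffices to show that each $S_L$ is nowhere dense in the affine Banach space of normalized $C^s$ kernels, in which the positive kernels are open.

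Suppose that the closure of $S_L$ contains a ball about $K_0$. For large $n$, this ball contains the $2^{n^{2d}}$ kernels
$$
K_0+n^{-s-2d-1}\sum_{\xi,\eta\in\{1,\dots,n\}^d}\pm\cos(\xi\cdot x+\eta\cdot y).
$$
Any two of them differ by $n^{-s-2d-1}$ in some entry of frequency at most $n$.

Couple the SDEs for two velocities $v,v'$ by using the same noise. Gronwall's inequality shows that their entries of frequency at most $n$ differ by at most $Cn\|v-v'\|_\infty$. The $C^r$ ball of radius $L$ therefore contains $2^{n^{2d}}$ velocities at mutual distance at least $cn^{-s-2d-2}$. By the choice of $r$, it contains at most $e^{Cn}$ such velocities. This is a contradiction for large $n$. ∎
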